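\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\epsilon}
\newcommand{\Dpo}{\Delta^{(1)}}
\newcommand{\Dpd}{\Delta^{(d)}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\lip}{lip}

\begin{document}

\title{Optimal and High-Precision Approximation of a Kernel\\
for Multi-Parameter Persistent Homology}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The kernel of Corbet, Fugacci, Kerber, Landi and Wang makes multi-parameter
persistent homology available to machine learning. For bi-filtrations of size
$n$, they approximate it within $\eps$ using $O((n^2/\eps)^{40})$ evaluations
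of a one-parameter feature map. We determine the optimal exponent: it is $4$
for deterministic and $4/3$ for randomized algorithms, and it is $2d$ and
$2d/(d+1)$ for $d$ parameters. For the scale-space feature map, we make the
dependence on $1/\eps$ polylogarithmic. Up to powers of $\log(n/\eps)$, our
algorithm takes time $n^4$ for two parameters and $n^{2d+2}$ in general. Under
the Strong Exponential Time Hypothesis, this exponent cannot drop below $2d-1$.
\end{abstract}

\section{Introduction}

Persistent homology records how the components, tunnels and voids of a data
set appear and disappear as a scale parameter grows. Its output, the
\emph{persistence diagram}, becomes usable for kernel methods once a
\emph{feature map} sends it to a Hilbert space. A standard choice is the
scale-space feature map of Reininghaus et al.~\cite{RHBK}.

Data often come with several parameters at once, such as scale and density. No
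complete discrete invariant is available in this situation~\cite{CZ}, but
every line with positive direction in the parameter space still carries a
persistence diagram. Corbet et al.~\cite{CFKLW} used these \emph{slices} to
lift one-parameter feature maps to a stable kernel for multi-parameter
persistence.

Their kernel is an integral over a continuum of slices. Their main algorithmic
result~\cite[Thm.~5]{CFKLW} approximates it, for two bi-filtrations of size
$n$ and an absolute error $\eps$, in time $O(n^{80+k}\eps^{-40})$. Here
$O(n^k)$ is the cost of evaluating the one-parameter feature map. For more
parameters, they announce a polynomial bound without proof. This leaves open a
basic question: \emph{how expensive is it to evaluate this kernel?}

\paragraph{Our contribution}
We keep the kernel unchanged and treat every fixed number $d\ge2$ of
parameters.

For the whole class of feature maps considered in~\cite{CFKLW}, we show that
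$O((n^2/\eps)^{2d})$ evaluations suffice deterministically, and
$O((n^2/\eps)^{2d/(d+1)})$ with randomization (Theorem~\ref{thm:generic}). For
two parameters, the running times are
\[
O(n^{8+k}\eps^{-4})\qquad\text{and}\qquad O(n^{8/3+k}\eps^{-4/3}).
\]
Both numbers of evaluations are optimal up to constant factors, jointly in $n$
and $\eps$ (Theorem~\ref{thm:tight}).

Further progress must therefore use the structure of the feature map. Our main
result does so for the scale-space feature map, the leading example
of~\cite{CFKLW}. We approximate its kernel deterministically in time
\[
n^4\log^{O(1)}(n/\eps)\quad\text{if }d=2,\qquad\qquad
n^{2d+2}\log^{O(1)}(n/\eps)\quad\text{if }d\ge3
\]
(Theorem~\ref{thm:main}). The cost is thus polynomial, instead of exponential,
in the number of correct digits. The algorithm replaces the kernel by a sum of
integrals of polynomials over polytopes, with coefficients that are read off
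from the rank invariant.

Finally, we show that the exponent of $n$ is close to the best possible at
this precision. Unless the Strong Exponential Time Hypothesis (SETH) fails, it
is at least $2d-1$ (Theorem~\ref{thm:seth}).

\paragraph{Related work}
We know of no improvement of the bound in~\cite{CFKLW}, apart from the
immediate observation that plain Monte Carlo integration uses
$O((n^2/\eps)^2)$ random evaluations. Other work has introduced different
vectorizations, such as landscapes~\cite{Vipond}, images~\cite{CB}, signed
measures~\cite{LSCBO} and landmark embeddings of finitely many
slices~\cite{MMVB}. These do not compute the kernel studied here.

The optimal rates for integrating Lipschitz functions, and the method of
proving them with disjoint bumps, are due to Bakhvalov~\cite{Bakhvalov};
see also Haber~\cite{Haber} for stratified sampling. What we add in
Section~\ref{sec:generic} is a reduction in each direction between this
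classical problem and the kernel. Our comparison of nearby slices is a local
version of an estimate of Landi~\cite{Landi}.

Lesnick and Wright~\cite{LW} organize the slices of a bi-filtration in a line
arrangement with a barcode template in each face, a structure of size
$O(n^5)$. Corbet et al.\ suggest precomputing these templates, and related
arrangements underlie the exact algorithms for the matching
distance~\cite{KLO,BK}. For $d=2$, we traverse such an arrangement without
writing down the templates, using the rank invariant algorithm of Morozov in
the version of Botnan, Lebovici and Oudot~\cite{BLO}. For general $d$, the
standard bound on the size of the arrangement is $O(n^{4d-4})$, and we avoid
constructing it.

Our hardness proof borrows the splitting of variables from
Williams~\cite{Williams}, span programs from Karchmer and
Wigderson~\cite{KW}, and the idea of making a function monotone by fixing the
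weight of its input from Berkowitz~\cite{Berkowitz}. Its algebraic gadget
combines Shamir's secret sharing~\cite{Shamir} with the moment curve with a
missing power used by Erickson~\cite{Erickson}.

\section{Preliminaries}

We fix $d\ge2$ and write $e_1,\dots,e_d$ for the standard unit vectors. Points
of $\R^d$ are compared coordinatewise. Homology has coefficients in $\F_2$ and
a fixed degree. The algorithms work in any degree, and the lower bounds are
stated for degree one.

\paragraph{Multi-filtrations}
A \emph{$d$-filtration} $\X$ of a finite simplicial complex is given by a
non-empty finite list of \emph{critical points} in $\R^d$ for each simplex.
The simplices with a critical point $c\le p$ are required to form a subcomplex
$\X(p)$. The \emph{size} of $\X$ is the total length of the lists. With one
parameter, we speak of a \emph{mono-filtration}. We write $\X\oplus\Y$ for
the disjoint union.

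As in~\cite[Sec.~5]{CFKLW}, the bounding box is $R=[0,1]^d$. We assume that
the critical points of the input lie in $R$. A bound on the critical points is
also implicit in~\cite[Lemma~7]{CFKLW}, where slices are compared with an
absolute constant.

\paragraph{Slices}
A \emph{slice} is a line $\ell=\{b+\lambda a\}$ with $a>0$, $\|a\|_2=1$ and
$\sum_i b_i=0$. Its weight is $\hat\ell:=\min_i a_i$, and it carries the
mono-filtration $\X_\ell(\lambda):=\X(b+\lambda a)$. For $p\in\ell$, we let
$\lambda_p$ be the parameter of $p$. Then $\lambda_p=\sum_i p_i/\sum_i a_i$,
and a simplex $\sigma$ enters $\X_\ell$ at
\begin{equation}\label{eq:enter}
\lambda_p+\min_{c}\ \max_i\ \frac{c_i-p_i}{a_i},
\end{equation}
where $c$ runs over the critical points of $\sigma$.

\paragraph{Persistent homology}
We write $D(\Z)$ for the persistence diagram of a mono-filtration $\Z$, and we
call its off-diagonal points \emph{bars}. The bottleneck distance $d_B$ is the
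least $\delta$ such that two diagrams can be matched, possibly using the
diagonal, with all displacements at most $\delta$ in the maximum norm. By the
stability theorem~\cite{CEH}, moving each entrance value by at most $\delta$
moves the diagram by at most $\delta$ in $d_B$.

For $p\le q$, the \emph{rank invariant} $\rk_\X(p,q)$ is the rank of the map
in homology induced by $\X(p)\subseteq\X(q)$. If $p,q\in\ell$, it counts the
bars $z$ of $\X_\ell$ with $z_1\le\lambda_p$ and $\lambda_q<z_2$.

\paragraph{Feature maps for mono-filtrations}
Let $\Dpo:=\{x\in\R^2\mid x_1<x_2\}$. We call a feature map
$\Z\mapsto\phi_\Z\in L^2(\Dpo)$ \emph{admissible} if it has the four
properties used in~\cite{CFKLW}. That is, there are constants $v_1,v_2,v_3>0$
and $k\ge1$ such that, for $\Z,\Z'$ of size at most $n$ and $x,x'\in\Dpo$,
\begin{itemize}
\item $0\le\phi_\Z(x)\le v_1n$ (absolute boundedness),
\item $|\phi_\Z(x)-\phi_\Z(x')|\le v_2n\|x-x'\|_2$ (Lipschitz property),
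\item $|\phi_\Z(x)-\phi_{\Z'}(x)|\le v_3n\,d_B(D(\Z),D(\Z'))$ (internal
stability),
\item $\phi_\Z(x)$ can be evaluated in time $O(n^k)$ (efficiency).
\end{itemize}
The \emph{scale-space feature map} of width $t>0$ is
admissible~\cite{RHBK,CFKLW}. It is the sum $\phi_\Z(x)=\sum_z g(z,x)$ over
the finite bars of $\Z$, where $\bar z:=(z_2,z_1)$ and
\[
g(z,x):=\frac1{4\pi t}\Big(e^{-\|x-z\|_2^2/4t}-e^{-\|x-\bar z\|_2^2/4t}\Big).
\]

\paragraph{The kernel}
Let $\Dpd:=\{(p,q)\in R\times R\mid p<q\}$. With $\ell$ the slice through $p$
and $q$, set
\[
\Phi_\X(p,q):=\hat\ell\cdot\phi_{\X_\ell}(\lambda_p,\lambda_q),\qquad
\langle\X,\Y\rangle_\Phi:=\int_{\Dpd}\Phi_\X\Phi_\Y\,dp\,dq .
\]
For $d=2$, this is the kernel of~\cite{CFKLW}, and for larger $d$ it is the
direct extension of their formula. An \emph{$\eps$-approximation} is a number
$r$ with $r\le\langle\X,\Y\rangle_\Phi\le r+\eps$. To obtain one, it suffices
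to estimate the kernel within $\eps/2$ and subtract $\eps/2$. Implicit
constants may depend on $d$, $t$ and $v_1,v_2,v_3$.

\section{Approximability for general feature maps}\label{sec:generic}

In this section, arithmetic on real numbers and drawing a uniform random
number have unit cost. Computing a slice with~\eqref{eq:enter} and evaluating
$\phi$ on it then takes time $O(n^k)$, and these steps dominate the running
time.

\begin{thm}\label{thm:generic}
Let $\phi$ be admissible, let $\X$ and $\Y$ be $d$-filtrations of size at most
$n$, and let $0<\eps\le n^2$. An $\eps$-approximation of
$\langle\X,\Y\rangle_\Phi$ can be computed deterministically with
$O((n^2/\eps)^{2d})$ evaluations of $\phi$, and with success probability at
least $2/3$ with $O((n^2/\eps)^{2d/(d+1)})$ evaluations.
\end{thm}

\paragraph{A change of variables}
The slice through $p$ and $q$ is hard to control when its weight is small and
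when $p$ is close to $q$. The first difficulty disappears if we estimate the
product $F:=\Phi_\X\Phi_\Y$ as a whole, because it contains the weight twice.
The second is absorbed by a Jacobian. Define $T(w,y):=(p,q)$ by
\[
p_i=(1-w_i^2)\,y_i,\qquad q_i=p_i+w_i^2 .
\]
This is a diffeomorphism from $(0,1)^{2d}$ onto the interior of $\Dpd$, with
Jacobian $J=\prod_i2w_i(1-w_i^2)$ in absolute value. The kernel is the
integral of $F^*:=J\cdot(F\circ T)$ over the unit cube.

\begin{lemma}\label{lem:lip}
$F^*$ is Lipschitz on $(0,1)^{2d}$ with constant $O(n^2)$.
\end{lemma}

\begin{proof}
Write $\lip f(z):=\limsup_{z'\to z}|f(z')-f(z)|/\|z'-z\|_2$. We first consider
functions of $(p,q)$, and we set $u:=\|q-p\|_2\le\sqrt d$.

Since $a=(q-p)/u$, the functions $a_i$ and $\hat\ell$ have $\lip=O(1/u)$. So
do $\lambda_p$ and $\lambda_q$, because $\sum_ia_i\ge1$. For a critical point
$c$, we have $|c_i-p_i|\le1$, and hence
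\[
\lip\frac{c_i-p_i}{a_i}\le\frac1{a_i}+O\Big(\frac1{a_i^2u}\Big)
=O\Big(\frac1{\hat\ell^2u}\Big).
\]
Finite minima and maxima preserve this bound, so it holds for all entrance
values~\eqref{eq:enter}. The stability theorem, internal stability and the
Lipschitz property now show that
$(p,q)\mapsto\phi_{\X_\ell}(\lambda_p,\lambda_q)$ has
$\lip=O(n/(\hat\ell^2u))$, and likewise for $\Y$. Both functions are bounded
by $v_1n$, and $F$ is their product times $\hat\ell^2$. Therefore $F=O(n^2)$
and $\lip F=O(n^2/u)$.

The maps $T$ and $J$ have bounded derivatives. Moreover, as $d\ge2$,
\[
J\le2^dw_1w_2\le2^d\max_iw_i^2\le2^du .
\]
The product rule gives $\lip F^*=O(n^2)+J\cdot O(n^2/u)=O(n^2)$ at every
point. On a convex set, such a bound is a Lipschitz bound.
\end{proof}

\paragraph{Algorithm}
We split the unit cube into $\kappa^{2d}$ congruent cubes and average $F^*$
over one point from each. The deterministic algorithm takes the centers. The
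randomized algorithm takes independent uniform points.

\paragraph{Analysis}
By Lemma~\ref{lem:lip}, $F^*$ varies by $O(n^2/\kappa)$ on each small cube.
This bounds the deterministic error, so $\kappa=O(n^2/\eps)$ suffices. The
randomized average is unbiased, and its variance is
$\kappa^{-2d}\cdot O(n^4/\kappa^2)$. By Chebyshev's inequality,
$\kappa=O((n^2/\eps)^{1/(d+1)})$ suffices. This proves
Theorem~\ref{thm:generic}.

\medskip

Neither bound can be improved by an algorithm that accesses $\phi$ only
through evaluations. This holds even if it may evaluate $\phi$ on arbitrary
mono-filtrations, and not just on slices of its input.

\begin{thm}\label{thm:tight}
Fix $v_1,v_2,v_3>0$. Let $n\ge14d$, and let $\eps/n^2$ be sufficiently small.
There is a $d$-filtration $\X$ of size at most $n$ with the following
property. An algorithm that finds an $\eps$-approximation of
$\langle\X,\X\rangle_\Phi$ from evaluations of $\phi$, for every admissible
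$\phi$ with these constants, needs in the worst case
$\Omega((n^2/\eps)^{2d})$ evaluations if it is deterministic, and
$\Omega((n^2/\eps)^{2d/(d+1)})$ evaluations if it succeeds with probability at
least $2/3$.
\end{thm}

\begin{proof}
We first choose $\X$ so that a slice can be recovered from its diagram. Let
$m:=\lfloor n/(14d)\rfloor$ and $\gamma_j:=j/(2d+1)$. For each $j=1,\dots,2d$,
take $m$ triangles whose boundaries enter at $\gamma_je_{\lceil j/2\rceil}$
and whose interiors enter at $(1,\dots,1)$. Let $\X$ be the disjoint union of
all these triangles. Its size is $14dm\le n$.

Let $p_0:=(\frac13,\dots,\frac13)$ and $q_0:=2p_0$. The slice through these
points has a diagram $D_0$ consisting of the points $\sqrt d\,(\gamma_j,1)$,
each with multiplicity $m$. Put $\rho:=1/(10(2d+1))$. In the maximum norm,
these points are at least $10\rho$ apart and at least $5\rho$ away from the
diagonal. We give pairs $(D,x)$ the metric $\max\{d_B,\|\cdot\|_2\}$, and we
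let $\mathcal B$ be the open ball of radius $\rho$ around
$(D_0,(\lambda_{p_0},\lambda_{q_0}))$.

For $(D,x)\in\mathcal B$, the diagram $D$ has a cluster of exactly $m$ points
within $\rho$ of each of the $2d$ points above. Its other points are within
$\rho$ of the diagonal. Let $y_j(D)$ be the mean birth value of the $j$-th
cluster. An optimal matching between two such diagrams has cost below $2\rho$,
so it preserves the clusters. Hence $y_j$ is $1$-Lipschitz on $\mathcal B$.
Define $\pi(D,\lambda)\in\R^d$ and $\Psi:\mathcal B\to\R^{2d}$ by
\[
\pi_i(D,\lambda):=\gamma_{2i-1}
+\frac{\lambda-y_{2i-1}}{(2d+1)(y_{2i}-y_{2i-1})},\qquad
\Psi(D,x):=\big(\pi(D,x_1),\pi(D,x_2)\big).
\]
Since $y_{2i}-y_{2i-1}\ge8\rho$, the map $\Psi$ is $O(1)$-Lipschitz.

By continuity of~\eqref{eq:enter}, there is a cube $C\subset\Dpd$ around
$(p_0,q_0)$, depending only on $d$, such that the following holds for
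$(p,q)\in C$. The weight is $\Omega(1)$, the pair
$(D(\X_\ell),(\lambda_p,\lambda_q))$ is within $\rho/2$ of the center of
$\mathcal B$, and $y_j=(\gamma_j-b_i)/a_i$ with $i=\lceil j/2\rceil$.
Substituting gives $\pi_i=b_i+\lambda a_i$, so $\Psi$ sends this pair to
$(p,q)$.

We now hide signs in the feature map. Split $C$ into $M=\kappa^{2d}$ congruent
cubes, and let $h_j$ be the distance to the complement of the $j$-th cube. For
$s\in\{\pm1\}^M$, the function $h^s:=\sum_js_jh_j$ is $1$-Lipschitz and
satisfies $|h^s|\le\frac12$. On $\mathcal B$, let $\chi$ be $\rho$ minus the
distance to the center. Set
\[
\phi^s_\Z(x):=c_0\,m\,\chi(D(\Z),x)\sqrt{1+h^s(\Psi(D(\Z),x))}
\]
if $(D(\Z),x)\in\mathcal B$, and $\phi^s_\Z(x):=0$ otherwise. The function
$\chi$, extended by zero, is $1$-Lipschitz. The square root is bounded and
$O(1)$-Lipschitz on $\mathcal B$. Thus $\phi^s$ has bounded support in $x$,
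and its maximum and Lipschitz constant in $(D,x)$ are $O(c_0m)$. It vanishes
unless $\Z$ has size at least $m$. In that case, it is evaluated with one
persistence computation, one bottleneck distance and one look-up in $s$. So
$\phi^s$ is admissible with the given constants if the constant $c_0>0$ is
small. Its kernel has the form
\[
\langle\X,\X\rangle_\Phi=\omega_0+\sum_{j=1}^Ms_j\omega_j,\qquad
\omega_j=c_0^2m^2\int\hat\ell^2\chi^2\,(h_j\circ\Psi)\,dp\,dq\quad(j\ge1),
\]
where $\omega_0$ is independent of $s$. Restricting the non-negative integrand
to $C$ shows that $\omega_j\ge\omega$ for all $j\ge1$, with
$\omega=\Omega(n^2\kappa^{-2d-1})$.

Suppose that an algorithm makes at most $Q\ge1$ evaluations. Take the least
$\kappa$ with $M\ge\max\{2Q,18\}$, so that $\kappa^{2d}=O(Q)$. Each evaluation
depends on at most one sign, which we reveal. At least $M/2$ signs stay
hidden. Changing them from $-1$ to $+1$ changes the kernel by at least
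$M\omega$. A deterministic algorithm therefore needs
$\eps\ge M\omega=\Omega(n^2/\kappa)$, which gives the first bound.

For a randomized algorithm, choose $s$ uniformly. Given the random choices of
the algorithm and the revealed signs, its output is fixed and the hidden signs
are still uniform. By the Littlewood--Offord inequality of
Erd\H{o}s~\cite{Erdos}, a sum of $u$ independent uniform signs with weights at
least $\omega$ lies in a given open interval of length $2\omega$ with
probability at most $2^{-u}\binom{u}{\lfloor u/2\rfloor}\le u^{-1/2}$. Hence
$\frac23\le(1+\eps/\omega)\sqrt{2/M}$. As $M\ge18$, we get
$\eps=\Omega(\omega\sqrt M)=\Omega(n^2\kappa^{-d-1})$, which gives the second
bound.
\end{proof}

\section{Approximability for the scale-space feature map}\label{sec:main}

From now on, $\phi$ is the scale-space feature map with a fixed rational width
$t$. Coordinates are given in binary, and running times count bit operations
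on a random access machine.

\begin{thm}\label{thm:main}
Let $\X$ and $\Y$ be $d$-filtrations of size at most $n$, and let
$0<\eps\le\frac12$. An $\eps$-approximation of $\langle\X,\Y\rangle_\Phi$ can
be computed deterministically in time $n^4\log^{O(1)}(n/\eps)$ if $d=2$, and
in time $n^{2d+2}\log^{O(1)}(n/\eps)$ if $d\ge3$.
\end{thm}

The proof occupies this section, except for a technical lemma that is proved
in Appendix~\ref{app:poly}. We use an integer precision parameter
$L=\Theta(\log(n/\eps))$, with a sufficiently large implied constant.

\paragraph{Perturbation}
Number the $N\le2n$ critical points of $\X$ and $\Y$ in order of
non-decreasing dimension of their simplices. Round all coordinates down to
multiples of $2^{-L}$, and add $j2^{-L}/N$ to each coordinate of the $j$-th
point. Faces still enter no later than their cofaces, so we obtain
$d$-filtrations. On every axis, the $N$ coordinates are now distinct multiples
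of $2^{-L}/N$ in $[0,2]$.

Each coordinate has moved by at most $2^{-L}$, so each entrance value has
moved by at most $2^{-L}/\hat\ell$. By stability, $\Phi_\X$ and $\Phi_\Y$
change by at most $v_3n2^{-L}$ pointwise, and the kernel changes by
$O(n^22^{-L})$. We work with the perturbed filtrations.

\paragraph{Cells and walls}
The $dN$ \emph{grid hyperplanes} $\{x_i=c_i\}$, with $c$ a critical point, cut
$\R^d$ into open \emph{cells}. We index the cells by $\{0,\dots,N\}^d$. Both
filtrations are constant on each cell, so $\rk_\X(A,B)$ and $\rk_\Y(A,B)$ are
defined for cells $A\le B$. A \emph{wall} $f$ is the relatively open common
facet of two adjacent cells $f^-\le f^+$. Crossing a wall adds at most one
simplex.

We tabulate both rank invariants on all pairs of cells. For $d=2$, this takes
time $O(n^4)$ by~\cite[Thm.~9]{BLO}. That theorem computes the rank invariant
of a bi-filtration with $O(n)$ simplices on an $O(n)\times O(n)$ grid, provided
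that every step adds at most one simplex; a simplex may have several critical
points. For $d\ge3$, a simpler form of the same method suffices. Fix all
indices of $A$ and $B$ except $A_1$ and $B_2$. The cells
\[
(x,A_2,A_3,\dots,A_d),\ x\le B_1,\qquad\text{followed by}\qquad
(B_1,y,B_3,\dots,B_d),\ y\ge A_2,
\]
form a chain. One persistence computation gives all ranks along this chain in
time $O(n^3)$. There are $O(n^{2d-2})$ chains, so the total is $O(n^{2d+1})$.

Call a slice \emph{generic} if it meets no two grid hyperplanes in the same
point. Almost every pair $(p,q)$ defines a generic slice. For walls with
$f^+\le f'^-$, set
\[
\mu_\X(f,f'):=\rk_\X(f^+,f'^-)-\rk_\X(f^-,f'^-)
-\rk_\X(f^+,f'^+)+\rk_\X(f^-,f'^+),
\]
and set $\mu_\X(f,f'):=0$ for other pairs. By inclusion--exclusion, on
\emph{every} generic slice through $f$ and $f'$, this is the number of bars
that are born at $f$ and die at $f'$. All finite bars of a generic slice arise
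in this way.

\paragraph{Linear coordinates}
Up to a null set, $\Dpd$ splits into $d!$ parts according to the order of
$a_1,\dots,a_d$. After permuting the axes, it suffices to treat the part with
$a_1\ge\dots\ge a_d$. We call the first coordinate the \emph{time}, and we
describe a slice by the equations
\[
x_1=\alpha_ix_i+\beta_i\qquad(i=1,\dots,d),
\]
where $\alpha_i=a_1/a_i$ and $\beta_1=0$. Let $s:=p_1$ and $s':=q_1$. In the
coordinates $\xi:=(\alpha_2,\dots,\alpha_d,\beta_2,\dots,\beta_d,s,s')$, our
part of $\Dpd$ is, up to its boundary, the polyhedron
\begin{equation}\label{eq:domain}
1\le\alpha_2\le\dots\le\alpha_d,\qquad
\beta_i\le s\le s'\le\alpha_i+\beta_i\quad(i=1,\dots,d).
\end{equation}

If a wall $f$ lies in $\{x_i=c\}$, the slice meets this hyperplane at time
$\tau_f:=\alpha_ic+\beta_i$. It meets $f$ itself exactly if
\begin{equation}\label{eq:wall}
\alpha_jl_j+\beta_j<\tau_f<\alpha_jr_j+\beta_j\qquad(j\ne i),
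\end{equation}
where $(l_j,r_j)$ is the $j$-th side of $f$ and infinite bounds are omitted.
These conditions are linear in $\xi$, which is the reason for our choice of
coordinates.

Let $\nu:=\sum_i\alpha_i^{-2}\in[1,d]$. Then $a_1=\nu^{-1/2}$, so differences
of the parameter $\lambda$ are $\sqrt\nu$ times differences of time, and
$\hat\ell^2=1/(\nu\alpha_d^2)$. Since $p_i=(s-\beta_i)/\alpha_i$ and
$q_i=(s'-\beta_i)/\alpha_i$, each $i\ge2$ contributes a factor
$(s'-s)/\alpha_i^3$ to the Jacobian. Hence
\[
\hat\ell^2\,dp\,dq=W(\xi)\,d\xi,\qquad
W(\xi):=\frac{(s'-s)^{d-1}}{\nu\,\alpha_d^2\prod_i\alpha_i^3}\in[0,1].
\]
A bar with birth time $\tau$ and death time $\tau'$ contributes to
$\phi_{\X_\ell}(\lambda_p,\lambda_q)$ the bounded amount
\[
G(\xi,\tau,\tau'):=\frac1{4\pi t}\Big(
e^{-\nu((\tau-s)^2+(\tau'-s')^2)/4t}-e^{-\nu((\tau'-s)^2+(\tau-s')^2)/4t}\Big).
\]

\paragraph{Polynomials}
We make two truncations. First, we discard the slices with $\alpha_d>2^L$.
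They have $\hat\ell\le2^{-L}$. Second, we discard the bars with a birth or
death time outside $[-L,L]$. Since $s,s'\in[0,1]$, each of them contributes
$O(e^{-(L-1)^2/4t})=O(2^{-L})$. As $\Dpd$ has volume at most one, the two
truncations change the kernel by $O(n^22^{-L})$.

The remaining part of~\eqref{eq:domain} has $-2^L\le\beta_i\le1$, so its
volume is at most $2^{3dL}$. We split it into at most $L^{d-1}$ polytopes,
called \emph{pieces}, by the conditions $2^{k_i}\le\alpha_i\le2^{k_i+1}$ with
$k_2,\dots,k_d\in\{0,\dots,L-1\}$. We call a rational polynomial in $O(1)$
variables \emph{small} if its degree and the bit lengths of its coefficients
are $L^{O(1)}$.

\begin{lemma}\label{lem:poly}
Each of the following can be done in time $L^{O(1)}$.
\begin{enumerate}
\item[(a)] Given a piece $P$, compute small polynomials $\tilde W$ and
$\tilde G$ that are within $2^{-4dL}$ of $W$ on $P$ and of $G$ on
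$P\times[-L,L]^2$, respectively.
\item[(b)] Integrate a small polynomial exactly over a polytope in $\R^{2d}$
that is given by $O(1)$ inequalities with rational coefficients of $O(L)$ bits.
\end{enumerate}
\end{lemma}

For $\xi\in P$, let $S_\X(\xi)$ be the sum of $\tilde G(\xi,\tau,\tau')$ over
the bars of $\X_\ell$ with times $\tau,\tau'\in[-L,L]$. Define $S_\Y$ in the
same way. Replacing $W$ and $G$ by $\tilde W$ and $\tilde G$ changes the
kernel by $O(n^22^{-4dL}\cdot2^{3dL})=O(n^22^{-L})$. It remains to compute,
for each piece $P$, the number
\begin{equation}\label{eq:goal}
\int_P\tilde W\,S_\X\,S_\Y\,d\xi .
\end{equation}

\paragraph{Algorithm for three or more parameters}
For walls $f_1,\dots,f_4$, let $P(f_1,\dots,f_4)$ be the set of $\xi\in P$
whose slice meets all four walls at times in $[-L,L]$. By~\eqref{eq:wall},
this set is described by $O(1)$ linear inequalities. Expanding $S_\X$ and
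$S_\Y$ turns~\eqref{eq:goal} into
\begin{equation}\label{eq:sum}
\sum_{f_1,\dots,f_4}\mu_\X(f_1,f_2)\,\mu_\Y(f_3,f_4)
\int_{P(f_1,\dots,f_4)}\tilde W(\xi)\,
\tilde G(\xi,\tau_{f_1},\tau_{f_2})\,\tilde G(\xi,\tau_{f_3},\tau_{f_4})\,d\xi .
\end{equation}
By Lemma~\ref{lem:poly}(b), each term can be computed in time $L^{O(1)}$.
There are $\Theta(N^{4d})$ terms, but few of them are non-zero. Call a
quadruple of cells, not necessarily distinct, \emph{collinear} if some slice
meets all four. A term of~\eqref{eq:sum} vanishes unless
$(f_1^+,\dots,f_4^+)$ is collinear, and each quadruple of cells arises from at
most $d^4$ quadruples of walls. The next lemma therefore lets us
evaluate~\eqref{eq:sum} with $O(n^{2d+2})$ integrations.

\begin{lemma}\label{lem:collinear}
There are $O(n^{2d+2})$ collinear quadruples, and they can be listed in time
$n^{2d+2}L^{O(1)}$.
\end{lemma}

\begin{proof}
Since cells are open, a collinear quadruple contains four distinct points of a
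slice, one in each cell. We can write them as $x$, $x+v$, $x+\theta v$ and
$x+\theta'v$, with $x,v\in\R^d$ and $\theta,\theta'\in\R$. The four cells are
determined by comparing these points with the grid hyperplanes. This amounts
to the signs of $4dN$ polynomials of degree at most two in the $2d+2$
variables $(x,v,\theta,\theta')$. By Warren's theorem~\cite{Warren}, $M\ge m$
polynomials of degree at most two in $m$ real variables realize at most
$(8eM/m)^m$ sign vectors without zeros. This proves the bound.

To list the quadruples, we search a binary tree. Its nodes are quadruples of
open boxes, where each box is given by a range of cell indices on every axis.
The root consists of four copies of $\R^d$. The two children of a node arise
by halving its first range with more than one index. The depth is $O(\log n)$,
and the leaves are the quadruples of cells.

We keep a node only if some slice meets its four boxes. A slice meets the box
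$\prod_i(l_i,r_i)$ exactly if $\alpha_il_i+\beta_i<\alpha_jr_j+\beta_j$ for
all $i,j$. Together with $\alpha_i>0$, the test is thus a system of $O(1)$
strict linear inequalities, which Fourier--Motzkin elimination decides in time
$L^{O(1)}$. Its solution set is open, so it contains a generic slice if it is
non-empty. A generic slice that meets an open box meets a cell in that box.
Hence every node we keep has a collinear quadruple among its leaves, and we
visit $O(n^{2d+2}\log n)$ nodes.
\end{proof}

\paragraph{Algorithm for two parameters}
Here we save a factor $n^2$ by treating all bars of a slice together. The
piece $P$ projects into the rectangle $[2^{k_2},2^{k_2+1}]\times[-2^L,1]$ in
the $(\alpha_2,\beta_2)$-plane. We subdivide this rectangle by the lines
\[
\alpha_2c'+\beta_2=c,
\]
where $c'$ is the second coordinate of a critical point, and $c$ is either the
first coordinate of a critical point or $\pm L$. These are $O(n^2)$ distinct
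lines. Their arrangement has complexity $O(n^4)$ and can be built with
$O(n^4)$ arithmetic operations~\cite{EOS}.

All slices in an open face are generic and cross the same walls, and the same
ones among these walls have their time in $[-L,L]$. Over a face, $S_\X$ and
$S_\Y$ are therefore polynomials in $\xi$. They are small, because all
summands $\tilde G(\xi,\tau_f,\tau_{f'})$ have a common denominator of
$L^{O(1)}$ bits. We triangulate each face, and we apply
Lemma~\ref{lem:poly}(b) to the part of $P$ above each triangle. This
evaluates~\eqref{eq:goal} with $O(n^4)$ integrations, provided that we know
$S_\X$ and $S_\Y$ for every face.

To obtain them, we walk through the faces by depth-first search. We maintain
the two polynomials, the array of walls crossed by the current slice, and the
position of each grid line in this array. When we cross an edge of the
arrangement, either one grid line passes the time $\pm L$, or two consecutive
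grid lines change their order. All other entries of the array stay the same.
Since the multiplicity of a bar depends only on its two walls, only bars with
an endpoint on these one or two grid lines are affected.

A wall $f$ is an endpoint of at most one bar of $\X_\ell$, because it adds at
most one simplex. We can find this bar with $O(\log n)$ look-ups. For a cell
$B$ after $f$ on the slice, $\rk_\X(f^+,B)-\rk_\X(f^-,B)$ counts the bars that
are born at $f$ and alive in $B$. For a cell $A$ before $f$,
$\rk_\X(A,f^-)-\rk_\X(A,f^+)$ counts the bars that are alive in $A$ and die at
$f$. Both counts are monotone along the slice. So binary search finds the
other endpoint, or shows that no finite bar ends at $f$.

At each step of the walk, we subtract the $O(1)$ affected summands, update the
array, and add the new summands, for both $\X$ and $\Y$. This takes time
$L^{O(1)}$. The first face is initialized by sorting and $O(n)$ binary
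searches.

\paragraph{Analysis}
Let $E:=4$ if $d=2$, and $E:=2d+2$ otherwise. There are $O(L^{d-1})$ pieces,
and each requires $O(n^E)$ integrations. We round each integral to a multiple
of $2^{-L}$ before adding it, so the sum keeps $L^{O(1)}$ bits. Including the
rank tables, the running time is $n^EL^{O(1)}$. Rounding contributes an error
of $O(n^EL^{d-1}2^{-L})$, which dominates all the earlier errors. It is at
most $\eps/2$ for a suitable $L=O(\log(n/\eps))$. This proves
Theorem~\ref{thm:main}.

\section{Hardness}\label{sec:hard}

SETH~\cite{IP} implies that there is no $\delta>0$ for which satisfiability of
CNF formulas with $v$ variables and $m$ clauses can be decided in time
$2^{(1-\delta)v}(vm)^{O(1)}$. We use it to bound the exponent in
Theorem~\ref{thm:main} from below.

\begin{thm}\label{thm:seth}
Assume SETH, and fix $d\ge2$, $t>0$ and $\delta>0$. No algorithm computes
$\eps$-approximations of the scale-space kernel of $d$-filtrations of size at
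most $n$ in time $n^{2d-1-\delta}\log^{O(1)}(n/\eps)$. This holds even for
two-dimensional complexes with one critical point per simplex.
\end{thm}

From a formula, we construct two filtrations whose feature maps differ exactly
if the formula is satisfiable.

\paragraph{Witnesses}
Split the variables into $2d-1$ groups of equal size, adding $O(1)$ dummy
variables if necessary. Number the assignments of each group by $1,\dots,N$,
so that $N^{2d-1}=\Theta(2^v)$, and put $K:=2dN$. For $0\le c\le m$,
$1\le i\le2d$ and $0\le j\le K+1$, we define a bit $u_{c,i}(j)$. It equals $1$
in exactly two cases:
\begin{itemize}
\item $c\ge1$, $i<2d$, $1\le j\le N$, and the $j$-th assignment of group $i$
satisfies clause $c$;
\item $c=0$, $i=2d$ and $j\ge1$.
\end{itemize}
For $x\in\{0,\dots,K+1\}^{2d}$, write $|x|:=\sum_ix_i$. We call $x$ a
\emph{witness} if $|x|=K$ and, for each $c$, there is an $i$ with
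$u_{c,i}(x_i)=1$. A witness describes a partial assignment that satisfies all
clauses. Conversely, a satisfying assignment yields a witness, with
$x_{2d}\ge N$ chosen so that $|x|=K$. Every witness has $x_{2d}\ge1$ and
entries at most $K$.

In a \emph{linear circuit}, each gate is an input or the sum over $\F_2$ of at
most two earlier gates. We view gates as elements of the space $U$ of linear
forms in the inputs. The following lemma is proved in Appendix~\ref{app:span}.

\begin{lemma}\label{lem:span}
Consider any table of bits $u_{c,i}(j)$ with $u_{c,i}(0)=0$. In time
$N^2(m\log N)^{O(1)}$, one can construct a linear circuit with
$mN\log^{O(1)}N$ gates, a gate $\zeta$, and disjoint sets of gates $E_{i,j}$
for $1\le i\le2d$ and $1\le j\le K+1$, with the following property. Let $U(x)$
be the span of all $E_{i,j}$ with $j\le x_i$. Then $\zeta\in U(x)$ if and only
if $|x|>K$ or $x$ is a witness.
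\end{lemma}

\paragraph{The filtrations}
Let $o:=(\frac12,\dots,\frac12)$, and let $\eta$ be the largest power of two
with $(K+1)\eta\le\frac18$. We start with a wedge of triangulated circles, one
for each gate, whose common vertex enters at $0$. To impose a relation among
at most three gates, we attach a disc along the concatenation of their
circles. With a collar of new vertices, the disc is triangulated by $O(1)$
simplices. The filtration $\A$ is defined as follows, where $1\le i\le d$.
\begin{itemize}
\item The circles of $E_{d+i,j}$ enter at $j\eta e_i$. All other circles enter
at $o$.
\item The equations defining the non-input gates are imposed at $o$.
\item Each gate in $E_{i,j}$ is set to zero at $o+j\eta e_i$.
\end{itemize}
We obtain $\A'$ from $\A$ by also imposing $\zeta=0$ at $o$. Let $\A_0$ and
$\A_0'$ be the corresponding filtrations for the all-zero table, which has no
witness. We set
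\[
\X:=\A\oplus\A_0',\qquad\Y:=\A'\oplus\A_0 .
\]
Both have size $mN\log^{O(1)}N$. To a witness $x$, we associate the cubes
\begin{align*}
B_x&:=\eta\,(x_{d+1},\dots,x_{2d})+[0,\eta)^d\subseteq[0,\tfrac18]^d,\\
B_x'&:=o+\eta\,(x_1,\dots,x_d)+[0,\eta)^d\subseteq[\tfrac12,\tfrac58]^d .
\end{align*}
We write $[\,\cdot\,]$ for the indicator of a condition.

\begin{lemma}\label{lem:rank}
For all $p\le q$, we have
$\rk_\X(p,q)-\rk_\Y(p,q)=\sum_x[p\in B_x]\,[q\in B_x']$, where $x$ runs over
the witnesses.
\end{lemma}

\begin{proof}
The left side is $(\rk_\A-\rk_{\A'})-(\rk_{\A_0}-\rk_{\A_0'})$. If
$p\not\ge0$ or $q\not\ge o$, both differences vanish, and so does the right
side. Otherwise, let $V_p\subseteq U$ be spanned by the gates whose circles
are present at $p$, and let $Z_q\subseteq U$ be spanned by the gates that are
set to zero in $\A(q)$. Then $H_1(\A(q))=U/Z_q$ and
$\rk_\A(p,q)=\dim(V_p+Z_q)-\dim Z_q$. For $\A'$, we adjoin $\zeta$ to $Z_q$.
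Thus
\[
\rk_\A(p,q)-\rk_{\A'}(p,q)=[\zeta\in V_p+Z_q]-[\zeta\in Z_q].
\]
We have $Z_q=U(x')$ for a vector $x'$ that depends only on $q$ and has
$x'_{2d}=0$. This vector is not a witness. By Lemma~\ref{lem:span}, the second
indicator is therefore the same for both tables. If $p\ge o$, then $V_p=U$,
and the first indicator equals $1$ for both tables. If $p\not\ge o$, then
$V_p+Z_q=U(x)$, where
\[
x_i=\min\{K+1,\lfloor(q_i-\tfrac12)/\eta\rfloor\},\qquad
x_{d+i}=\min\{K+1,\lfloor p_i/\eta\rfloor\}.
\]
By Lemma~\ref{lem:span}, the difference of the first indicators for the two
tables is $1$ if this $x$ is a witness, and $0$ otherwise. Witnesses have
entries at most $K$, so the claim follows.
\end{proof}

\paragraph{The gap}
We must make sure that Gaussian smoothing does not hide the difference between
the two rank invariants.

\begin{lemma}\label{lem:gap}
If there is no witness, then $\Phi_\X=\Phi_\Y$. Otherwise,
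$\|\Phi_\X-\Phi_\Y\|_{L^2}^2\ge c_1\eta^{2d+4}$ for a constant $c_1>0$.
\end{lemma}

\begin{proof}
Fix a slice $\ell$. Let $I_x$ and $I_x'$ be the parameter intervals in which
it meets $B_x$ and $B_x'$. If $I_x=[l,r)$ and $I_x'=[l',r')$ are non-empty,
the indicator of $I_x\times I_x'$ is the rank function of the formal sum of
bars $(l,r')-(r,r')-(l,l')+(r,l')$. The rank functions of distinct bars are
linearly independent. So Lemma~\ref{lem:rank} determines
$D(\X_\ell)-D(\Y_\ell)$, and it gives
\begin{equation}\label{eq:diff}
\phi_{\Y_\ell}(y)-\phi_{\X_\ell}(y)
=\sum_x\int_{I_x\times I_x'}\partial_{z_1}\partial_{z_2}g(z,y)\,dz .
\end{equation}
This proves the first claim. For the second, we compute
\begin{align*}
16\pi t^3\,\partial_{z_1}\partial_{z_2}g(z,y)
={}&(y_1-z_1)(y_2-z_2)\,e^{-\|y-z\|_2^2/4t}\\
&+(y_2-z_1)(z_2-y_1)\,e^{-\|y-\bar z\|_2^2/4t}.
\end{align*}
Both summands are positive if $z_1<y_1<z_2<y_2$.

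Fix a witness $x$. Choose $p^*$ and $q^*$ in the cubes of side $\eta/2$ that
are concentric with $B_x$ and $B_x'$, and put
\[
p:=\tfrac12(p^*+q^*)\in[\tfrac14,\tfrac38]^d,\qquad
q:=\tfrac12(3q^*-p^*)\in[\tfrac{11}{16},\tfrac{15}{16}]^d .
\]
This linear substitution has determinant one, so the pairs $(p,q)$ fill a
subset of $\Dpd$ of volume $(\eta/2)^{2d}$. The slice through $p$ and $q$
contains $p^*$ and $q^*$. Hence $\hat\ell\ge3/(8\sqrt d)$, and $I_x$ and
$I_x'$ have length at least $\eta/2$.

Let $y:=(\lambda_p,\lambda_q)$. Every $z$ occurring in~\eqref{eq:diff}, for
any witness, satisfies $z_1<y_1<z_2<y_2$. The three gaps are at least
$\frac1{16}$, and their sum is at most $\sqrt d$. All integrands
in~\eqref{eq:diff} are thus bounded below by a positive constant. It follows
that $\Phi_\Y(p,q)-\Phi_\X(p,q)=\Omega(\eta^2)$. Squaring and integrating
finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seth}]
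We may assume $\delta<1$. Take $\eps:=c_1\eta^{2d+4}/5$ with $c_1$ rational,
so that $\log(1/\eps)=O(\log N)$. Three $\eps$-approximations determine
\[
\|\Phi_\X-\Phi_\Y\|_{L^2}^2
=\langle\X,\X\rangle_\Phi-2\langle\X,\Y\rangle_\Phi+\langle\Y,\Y\rangle_\Phi
\]
within $2\eps$. By Lemma~\ref{lem:gap}, they decide satisfiability. Since
$2d-1-\delta>2$, the supposed algorithm would do this in total time
$N^{2d-1-\delta}(m\log N)^{O(1)}=2^{(1-\delta/(2d-1))v}(vm)^{O(1)}$. This
contradicts SETH.
\end{proof}

\section{Conclusions and future developments}

For a general admissible feature map, the number of evaluations needed to
approximate the kernel of Corbet et al.\ is now known up to a constant factor,
with and without randomization. For the scale-space feature map, polynomial
time in the number of digits is possible.

One gap remains. Under SETH, the best exponent of $n$ in the high-precision
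setting lies between $3$ and $4$ for two parameters, and between $2d-1$ and
$2d+2$ in general. We have not determined its exact value. For $d\ge3$, our
count of the terms of~\eqref{eq:sum} does not use that most multiplicities
vanish, which suggests room for improvement.

We have not implemented the algorithms. The power of the logarithm in
Theorem~\ref{thm:main} grows with $d$ and is not optimized. For practical use,
a natural next step is to replace exact integration over the polytopes by a
quadrature rule of high order.

\section*{Appendix}
\appendix

\section{Details on the Proof of Theorem~\ref{thm:main}}\label{app:poly}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
(a) Let $\theta:=2^{-5dL}$. For a constant $C$ and $y\in[1,C]$, the series
\[
\frac1y=\frac1C\sum_{j\ge0}\Big(1-\frac yC\Big)^j
\]
has non-negative terms, and its first $O(L)$ terms approximate $1/y$ within
$\theta$. Taking $C=2$ and $y=2^{-k_i}\alpha_i$, we obtain small polynomials
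$u_i$ with $0\le u_i\le1/\alpha_i\le u_i+\theta$ on $P$. Then
$\tilde\nu:=1+\sum_{i\ge2}u_i^2$ lies in $[1,d]$ and is within $O(\theta)$ of
$\nu$. Taking $C=d$ and $y=\tilde\nu$ gives a small polynomial within
$O(\theta)$ of $1/\nu$. All factors of $W$ lie in $[0,1]$, so substituting
these polynomials yields $\tilde W$ with error $O(\theta)$.

The two exponents in $G$ lie in $[-C'L^2,0]$ for a constant $C'$, also after
replacing $\nu$ by $\tilde\nu$. This replacement changes them, and hence the
exponentials, by $O(L^2\theta)$. On $[-C'L^2,0]$, the Taylor polynomial of
$\exp$ of degree $j-1$ has error at most $(C'L^2)^j/j!\le(eC'L^2/j)^j$. This
is at most $\theta$ for some $j=O(L^2)$. Finally, we replace $1/(4\pi t)$ by a
rational number of $O(L)$ bits within $\theta$. The resulting $\tilde G$ has
error $O(L^2\theta)$.

Both errors are at most $2^{-4dL}$, because $L$ is large. The construction
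uses a constant number of sums, products and compositions of small
polynomials. Its results are therefore small, and it takes time $L^{O(1)}$.

(b) The polytope has $O(1)$ vertices, whose coordinates have $O(L)$ bits by
Cramer's rule. If it is not full-dimensional, the integral is zero. Otherwise,
we triangulate it into $O(1)$ simplices spanned by its vertices. Pulling the
polynomial back to the standard simplex by an affine map keeps it small. We
then integrate its $L^{O(1)}$ monomials with Dirichlet's formula
\[
\int_{y\ge0,\ \sum_iy_i\le1}\ \prod_{i=1}^{2d}y_i^{j_i}\,dy
=\frac{\prod_ij_i!}{(2d+\sum_ij_i)!}.\qedhere
\]
\end{proof}

\section{Details on the Proof of Theorem~\ref{thm:seth}}\label{app:span}

\begin{proof}[Proof of Lemma~\ref{lem:span}]
Let $b$ be the least integer with $2^b>2d(K+1)$, and give the pairs $(i,j)$
distinct non-zero labels $y_{ij}\in\F_2^b$. Let $\mathbb K$ be the field with
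$2^{2d+2b}=O(N^2)$ elements. Exhaustive search finds a defining polynomial in
time $N^2\log^{O(1)}N$. We identify the additive group of $\mathbb K$ with
$\F_2^{2d}\oplus\F_2^b\oplus\F_2^b$, and we let $e_i$ denote the unit vectors
of $\F_2^{2d}$. Define
\[
T_{c,i,j}:=\big\{\,\big((u_{c,i}(j)+u_{c,i}(j-1))\,e_i,\,y_{ij},\,0\big),\
(0,0,y_{ij}),\ (0,y_{ij},y_{ij})\,\big\}.
\]
For fixed $c$, these are disjoint sets of three elements. Let $T_c(x)$ be the
union of those with $j\le x_i$. It has $3|x|$ elements, and their sum
telescopes to
\[
\Sigma_c(x)=\Big(\sum_iu_{c,i}(x_i)\,e_i,\,0,\,0\Big).
\]
So $x$ is a witness exactly if $|x|=K$ and $\Sigma_c(x)\ne0$ for all $c$.

Let $\mathcal P\subset\mathbb K[z]$ consist of the polynomials of degree at
most $3K$ without a $z^{3K-1}$ term. The inputs of the circuit are the bits of
the coefficients of $f_0,\dots,f_m\in\mathcal P$. The gates in $E_{i,j}$
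compute the bits of $f_c(\theta)$, for all $c$ and all $\theta\in T_{c,i,j}$.
The gate $\zeta$ computes the sum over $c$ of the first bit of the $z^{3K}$
coefficient of $f_c$.

We have $\zeta\notin U(x)$ exactly if there is an input on which $\zeta=1$ and
all forms in $U(x)$ vanish. This happens exactly if, for some $c$, a
polynomial of degree $3K$ in $\mathcal P$ vanishes on $T_c(x)$. Indeed, such
an input contains such a polynomial. Conversely, we can scale such a
polynomial so that its leading coefficient has first bit $1$, and set the
other $f_{c'}$ to zero. Write $\Pi_c:=\prod_{\theta\in T_c(x)}(z-\theta)$.
There are three cases.
\begin{itemize}
\item If $|x|<K$, then $\Pi_c\cdot(z+\Sigma_c(x))\cdot z^{3K-3|x|-1}$ is such
a polynomial.
\item If $|x|=K$, the only candidates are the non-zero scalar multiples of
$\Pi_c$. They lie in $\mathcal P$ exactly if $\Sigma_c(x)=0$.
\item If $|x|>K$, there are too many roots, and no such polynomial exists.
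\end{itemize}
This proves the stated equivalence.

It remains to bound the size of the circuit. Each $f_c$ has degree $O(N)$ and
is evaluated at $O(N)$ fixed points. Fast multipoint
evaluation~\cite[Chapters 8--10]{GG} does this with $N\log^{O(1)}N$ operations
in $\mathbb K$, by taking remainders along a product tree of the points. Each
remainder is obtained from two multiplications by polynomials that depend only
on the points, together with reversals, truncations and a subtraction. Fast
polynomial multiplication is a bilinear algorithm and is available in
characteristic two. So, after precomputing everything that depends only on the
points, all operations are additions and multiplications by constants. Each of
them is $\F_2$-linear and needs $O(\log^2N)$ gates. Copying the output gates
makes the sets $E_{i,j}$ disjoint. In total, we obtain $mN\log^{O(1)}N$ gates
within the stated time.
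\end{proof}

\end{document}
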